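# Limits of robust strong KKT conditions for multiobjective problems under ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Tinh and Chuong certify robust Pareto solutions by a second order cone condition with positive objective weights, called the robust strong KKT condition. We determine how this sufficient condition can fail to be necessary when the feasible set is compact and the Slater condition holds. Call a weight exceptional if no minimizer of its weighted sum satisfies the condition. We prove that the sets of exceptional weights are exactly the semialgebraic subsets of the relative boundary of the weight simplex. All of them occur for linear problems whose uncertainty sets are discs. For such problems, with the number of objectives part of the input, it is $\forall\mathbb R$-complete to decide whether every robust Pareto solution satisfies the condition, and $\forall\exists\mathbb R$-complete to decide whether no weight is exceptional. With three objectives, the first question is coNP-hard with one uncertain constraint and the second is $\Pi_2^p$-hard with four. With two objectives, the questions coincide and lie in $\exists\mathbb R\cap\forall\mathbb R$.

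**Keywords** Multiobjective optimization · Robust optimization · Second order cone programming · Proper efficiency · Computational complexity

**Mathematics Subject Classification** 90C29 · 90C46 · 90C60 · 14P10

## 1 Introduction

Robust optimization replaces uncertain data by their worst case, and for ellipsoidal uncertainty the result is often a second order cone (SOC) program [3]. In the multiobjective setting, Goberna et al. [10] tested robust weak efficiency in linear programs by SOC systems. Tinh and Chuong [22] treated the first-order scaled diagonally dominant sum-of-squares convex (1st-SDSOS-convex) polynomials of [7]. Under the Slater condition, their SOC conditions characterize robust weak Pareto solutions. For robust Pareto solutions they give a sufficient condition, in which every objective has a positive weight [22, Theorem 1(iii)]. They call the corresponding multiplier rule the robust strong Karush–Kuhn–Tucker (KKT) condition and propose to study when it holds [22, Remark 2(ii)].

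At a single point of a convex problem, positive weights exist exactly when the point is properly efficient in the sense of Geoffrion [9]. Regularity conditions that yield positive weights are given in [5, 15], and recent work on proper efficiency includes [12, 13]. Two classical theorems concern a problem as a whole. Isermann [11] proved that every Pareto solution of a linear problem is proper; see [6] for linear fractional problems over polytopes. Arrow, Barankin and Blackwell [2] proved that the proper points of a compact convex set are dense among its Pareto points. We know of no earlier description of all possible failures of properness, and of no complexity lower bound for detecting them. The closest work in spirit is that of Ahmadi and Zhang [1], on testing attainment in nonconvex scalar problems.

We consider the uncertain problem of [22],

$$\min_{x\in\mathbb R^n}\{(f_1(x,u_1),\dots,f_m(x,u_m))\mid g_l(x,\omega_l)\le0,\ l=1,\dots,q\},\tag{U}$$

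where $m\ge2$, $f_\zeta=f_\zeta^0(x)+\langle u_\zeta,f_\zeta^1(x)\rangle$ and $g_l=g_l^0(x)+\langle\omega_l,g_l^1(x)\rangle$. The parameters range over ellipsoids, which we normalize to Euclidean unit balls. In each scenario the data are 1st-SDSOS-convex polynomials, a class that contains all affine functions.

Let $C$ be the set of points feasible in every scenario. Put $F_\zeta(x):=\max_{u_\zeta}f_\zeta(x,u_\zeta)$ and $F:=(F_1,\dots,F_m)$. We assume throughout that

$$C\text{ is compact, and some }\hat x\text{ satisfies }g_l(\hat x,\omega_l)<0\text{ for all }l\text{ and }\omega_l.\tag{H}$$

Let $\Delta:=\{\nu\in\mathbb R^m_+\mid\sum_\zeta\nu_\zeta=1\}$, with relative boundary $\partial\Delta$. For $\nu\in\Delta$, the weighted-sum problem is

$$\min\{\langle\nu,F(x)\rangle\mid x\in C\}.\tag{$P_\nu$}$$

The SOC condition at $\bar x\in C$ with weight $\nu$ asks for multipliers with $\|\alpha_\zeta\|\le\nu_\zeta$ and $\|\mu_l\|\le\mu_l^0$ such that

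$$\sum_\zeta\big(\nu_\zeta f_\zeta^0+\langle\alpha_\zeta,f_\zeta^1\rangle\big)+\sum_l\big(\mu_l^0g_l^0+\langle\mu_l,g_l^1\rangle\big)-\langle\nu,F(\bar x)\rangle\ \text{ is SDSOS}.\tag{1}$$

Here SDSOS means a sum of squares of monomials and binomials. For affine data, (1) says that the displayed function is a nonnegative constant.

Under (H), condition (1) holds if and only if $\bar x$ solves $(P_\nu)$; see (18) and (45) in [22]. By the proof of [22, Theorem 2], the robust strong KKT condition is equivalent to (1) with all $\nu_\zeta>0$.

**Definition 1** (i) A point $\bar x\in C$ is a *robust Pareto solution* if no $x\in C$ satisfies $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$. It is *proper* if it solves $(P_\nu)$ for some $\nu\in\Delta\setminus\partial\Delta$, that is, if it satisfies the robust strong KKT condition. A robust Pareto solution that is not proper is *improper*.

(ii) A weight $\nu\in\Delta$ is *exceptional* if no solution of $(P_\nu)$ is proper. The set of exceptional weights is denoted by $\mathcal E$.

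We study two senses in which positive weights may suffice for a given problem:

- **(A)** Every robust Pareto solution is proper.
- **(B)** Every weighted sum is minimized at a proper solution, that is, $\mathcal E=\emptyset$.

Property (A) is the converse of [22, Theorem 1(iii)]. Property (B) says that the SOC relaxations of [22, Theorem 5], used with positive weights only, can return a minimizer of every weighted sum. For linear data with polytopal uncertainty, Isermann's theorem gives both properties.

Our contribution has three parts. First, Sect. 2 shows that the possible sets $\mathcal E$ are exactly the semialgebraic subsets of $\partial\Delta$, and that linear data with disc uncertainty realize all of them.

Second, Sect. 3 shows for these linear problems that deciding (A) is $\forall\mathbb R$-complete and deciding (B) is $\forall\exists\mathbb R$-complete, when $m$ is part of the input. This holds although properness of one given point is an SOC feasibility problem.

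Third, Sect. 4 fixes the number of objectives. For $m=3$, (A) is coNP-hard with one uncertain constraint and (B) is $\Pi_2^p$-hard with four. For $m=2$, both questions lie in $\exists\mathbb R\cap\forall\mathbb R$. Section 5 concludes the paper.

## 2 Exceptional weights and improper robust Pareto solutions

Vector inequalities are understood entrywise, and $\mathbf 1$ is the all-ones vector. For a polynomial $\pi$, let $\|\pi\|_1$ be the sum of the absolute values of its coefficients. We use three standard facts: proper solutions are Pareto, every Pareto solution solves some $(P_\nu)$, and every $(P_\nu)$ has a solution that is Pareto. The last two follow from convexity and compactness, respectively. In particular, (A) implies (B).

**Definition 2** A *disc constraint* has the form $\ell_0(x)+\omega^1\ell_1(x)+\omega^2\ell_2(x)\le0$ for all $\|\omega\|\le1$, where $\ell_0,\ell_1,\ell_2$ are affine. A *disc problem* is a problem (U) whose objectives are linear and certain, and whose constraints are certain affine inequalities or disc constraints.

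For affine functions $a,b,c$, the inequality $\begin{pmatrix}a&b\\b&c\end{pmatrix}\succeq0$ is the disc constraint $\omega^1(a-c)+2\omega^2b-(a+c)\le0$. Positive definiteness corresponds to strict feasibility.

We first record the restrictions that follow from known results.

**Proposition 1** *Under* (H), *$\mathcal E$ is a semialgebraic subset of $\partial\Delta$. The values $F(x)$ of the improper solutions form a semialgebraic set of dimension at most $m-2$.*

*Proof* Both sets are semialgebraic by the Tarski–Seidenberg theorem. Every $(P_\nu)$ has a solution, so $\mathcal E\subseteq\partial\Delta$.

Pareto values project injectively onto their first $m-1$ coordinates. Hence the set $W$ of proper values has dimension at most $m-1$. Since $F(C)\subseteq\operatorname{conv}F(C)\subseteq F(C)+\mathbb R^m_+$, the density theorem of [2] applied to $\operatorname{conv}F(C)$ places every improper value in $\overline W\setminus W$. This set has smaller dimension than $W$ [4, Proposition 2.8.13]. ∎

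The following lemma linearizes polynomials by disc constraints. Its use of the squares of $w_i$ and $w_i\pm w_j$ is adapted from Scheiderer [19, Lemma 3.12]. We need an explicit version with an error bound.

Fix $N\ge1$ and $D\ge2$. Consider linear functionals $L$ on the polynomials of degree at most $D$ in $w\in\mathbb R^N$, with $L(1)=1$. We identify $L$ with its values on the nonconstant monomials. Let $\mathcal M_{N,D}$ be the set of those $L$ for which all these values lie in $[-1,1]$ and

$$\begin{pmatrix}L(\kappa)&L(\kappa\ell)\\L(\kappa\ell)&L(\kappa\ell^2)\end{pmatrix}\succeq0.\tag{2}$$

Here $\ell$ runs over $w_i$ and $w_i\pm w_j$ with $i<j$. The factor $\kappa$ runs over $1$ and $1\pm h$, where $h$ is a nonconstant monomial of degree at most $D-2$. Put

$$\bar w:=(L(w_1),\dots,L(w_N)),\qquad V(L):=L(\|w\|^2)-\|\bar w\|^2.$$

**Lemma 1** (Linearization by disc constraints) *The set $\mathcal M_{N,D}$ is compact and contains the evaluation at each point of $[-1,1]^N$. Averaging over a full-dimensional cube inside $(-1,1)^N$ gives a strictly feasible element. For $L\in\mathcal M_{N,D}$ and $\deg\pi\le D$,*

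$$V(L)\ge0,\qquad|L(\pi)-\pi(\bar w)|\le D^2\|\pi\|_1V(L).\tag{3}$$

*In particular, $V(L)=0$ implies that $L$ is the evaluation at $\bar w$.*

*Proof* The first assertions hold because every $\kappa$ is nonnegative on the closed cube and positive on the open cube, and every $\ell$ is nonconstant.

Put $\delta_i:=w_i-\bar w_i$. By (2), $L(\kappa\,\ell(\delta)^2)\ge0$. Hence $V(L)=\sum_iL(\delta_i^2)$ is a sum of nonnegative terms. Moreover, $|L(h\,\ell(\delta)^2)|\le L(\ell(\delta)^2)$ for every monomial $h$ of degree at most $D-2$. The identity $4\delta_i\delta_j=(\delta_i+\delta_j)^2-(\delta_i-\delta_j)^2$ then gives, for all $i$ and $j$,

$$|L(h\delta_i\delta_j)|\le\tfrac12\big(L(\delta_i^2)+L(\delta_j^2)\big)\le V(L).$$

For a monomial $w_{i_1}\cdots w_{i_d}$ with $d\le D$, telescoping twice yields

$$\prod_aw_{i_a}-\prod_a\bar w_{i_a}=\sum_b\delta_{i_b}\prod_{a\ne b}\bar w_{i_a}+\sum_{b<c}\delta_{i_b}\delta_{i_c}\prod_{a<b}w_{i_a}\prod_{a>b,\ a\ne c}\bar w_{i_a}.$$

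The functional $L$ annihilates the first sum. Since $|\bar w_i|\le1$, it maps each term of the second sum into $[-V(L),V(L)]$. This proves (3). ∎

We now show that Proposition 1 states every restriction on $\mathcal E$.

**Theorem 1** (Characterization of exceptional weights) *Let $m\ge2$ and $S\subseteq\Delta$. The following are equivalent:*

(i) *$S=\mathcal E$ for some problem* (U) *with $m$ objectives satisfying* (H).

(ii) *$S=\mathcal E$ for some disc problem with $m$ objectives satisfying* (H).

(iii) *$S$ is a semialgebraic subset of $\partial\Delta$.*

*The problem in* (ii) *can be chosen so that its set of improper solutions and the set of their values are both homeomorphic to $S$.*

*Proof* Clearly (ii) implies (i), and (i) implies (iii) by Proposition 1. Assume (iii).

*Step 1. Encoding $S$.* Let the rows of $Q\in\mathbb R^{(m-1)\times m}$ be an orthonormal basis of $\mathbf 1^\perp$. Then $Q^TQ\nu=\nu-\mathbf 1/m$ on $\Delta$, and $1/m\le\|Q\nu\|\le1$ on $\partial\Delta$. The radial projection $z(\nu):=Q\nu/\|Q\nu\|$ is a semialgebraic homeomorphism from $\partial\Delta$ onto the unit sphere of $\mathbb R^{m-1}$. Define

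$$e_\zeta(z):=\max_{\zeta'}\big((Q^Tz)_\zeta-(Q^Tz)_{\zeta'}\big)\ge0.$$

For $\nu\in\partial\Delta$ we have $e_\zeta(z(\nu))=\nu_\zeta/\|Q\nu\|\ge\nu_\zeta$.

Treating each facet of $\Delta$ separately, write $z(S)=S_1\cup\dots\cup S_k$ with

$$S_i=\{z\mid a_i(z)=0,\ d_i(z)>0\}\subseteq z\big(\{\nu\in\Delta\mid\nu_{\zeta(i)}=0\}\big).$$

Here $a_i$ is a polynomial and $d_i$ is a minimum of finitely many polynomials. We scale $d_i$ so that $d_i\le1$ on the unit ball. Put

$$B_{i\zeta}:=\begin{cases}a_i^2+e_{\zeta(i)}-d_i&\text{if }\zeta=\zeta(i),\\a_i^2+e_{\zeta(i)}&\text{otherwise.}\end{cases}$$

Their weighted sum is

$$B_i(z,\nu):=\sum_\zeta\nu_\zeta B_{i\zeta}(z)=a_i(z)^2+e_{\zeta(i)}(z)-\nu_{\zeta(i)}d_i(z),$$

and so

$$B_i(z(\nu),\nu)\ge a_i(z(\nu))^2\ge0\qquad(\nu\in\partial\Delta).\tag{4}$$

Each $B_{i\zeta}$ is a maximum of finitely many polynomials. Hence there are finite sets $\Pi_\zeta$ of polynomials in $w=(z,s)\in\mathbb R^{m-1}\times\mathbb R^k$ such that

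$$\sum_is_iB_{i\zeta}(z)=\max_{\pi\in\Pi_\zeta}\pi(z,s)\qquad(s\ge0).$$

Let $D\ge2$ bound their degrees. Let $M\ge1$ bound all the numbers $D^2\|\pi\|_1$, as well as the Lipschitz constants of the maps $z\mapsto(B_{i\zeta}(z))_i$ on the unit ball. Fix $0<\varepsilon\le1/(8mM)$.

*Step 2. The problem.* The variables are $L\in\mathcal M_{m-1+k,D}$, with $\bar w=(\bar z,\bar s)$, and $t\in\mathbb R^m$. The objectives are $t_1,\dots,t_m$. The remaining constraints are

$$L(\|w\|^2)\le1,\qquad\bar s\ge0,\qquad-(Q^T\bar z)_\zeta+\varepsilon L(\pi)\le t_\zeta\le3\quad(\pi\in\Pi_\zeta,\ \zeta=1,\dots,m).$$

This is a disc problem with compact feasible set. The lower bounds on $t_\zeta$ are less than $2$. Averaging over a small cube near the origin in $\{s>0\}$ and taking $t=2\cdot\mathbf 1$ gives a Slater point.

For $\nu\in\partial\Delta$, let $x(\nu)$ be the feasible point consisting of the evaluation at $(z(\nu),0)$ and the vector $t=-Q^Tz(\nu)$.

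*Step 3. Optimality.* Fix $\nu\in\partial\Delta$ and write $z=z(\nu)$. For $0\le\lambda\le1/2$, put $\nu^\lambda:=(1-\lambda)\nu+\lambda\mathbf 1/m$. Then $Q\nu^\lambda=\rho z$ with $\rho\ge1/(2m)$. Suppose that

$$B_i(z,\nu^\lambda)\ge0\quad\text{for all }i.\tag{5}$$

For a feasible $(L,t)$, put $\Theta:=\|\bar z-z\|^2+\|\bar s\|^2+V(L)$. The constraint $\|\bar z\|^2+\|\bar s\|^2+V(L)\le1$ gives $1-\langle z,\bar z\rangle\ge\Theta/2$. By (3), (5) and the choice of $M$,

$$\begin{aligned}\langle\nu^\lambda,t\rangle+\rho&\ge\rho(1-\langle z,\bar z\rangle)+\varepsilon\sum_i\bar s_iB_i(\bar z,\nu^\lambda)-\varepsilon MV(L)\\&\ge\frac{\rho\Theta}2-\varepsilon M\big(\|\bar s\|\,\|\bar z-z\|+V(L)\big)\ \ge\ \frac{\Theta}{8m}.\end{aligned}$$

The left side vanishes at $x(\nu)$, so $x(\nu)$ solves $(P_{\nu^\lambda})$. Every solution has $\Theta=0$. By Lemma 1 it has the same $L$ as $x(\nu)$, and therefore $t\ge-Q^Tz$.

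By (4), this applies with $\lambda=0$. Thus $x(\nu)$ is the only Pareto solution that solves $(P_\nu)$.

*Step 4. Properness.* Let $\nu\notin S$. For each $i$, either $d_i(z)\le0$ or $a_i(z)\ne0$. In the first case $B_i(z,\cdot)\ge0$ on $\Delta$. In the second case $B_i(z,\nu)>0$ by (4). Hence (5) holds for small $\lambda>0$, and $x(\nu)$ is proper.

Let $\nu\in S$, say $z\in S_i$, and let $\nu'$ be any positive weight. Then $B_i(z,\nu')=-\nu'_{\zeta(i)}d_i(z)<0$. Take $s_i=\sigma>0$ and all other entries of $s$ zero. Let $L$ be the evaluation at $(\sqrt{1-\sigma^2}\,z,s)$, and take the least feasible $t$. Then

$$\langle\nu',t\rangle=\langle\nu',F(x(\nu))\rangle+\varepsilon\sigma B_i(z,\nu')+O(\sigma^2)\qquad(\sigma\downarrow0).$$

So $x(\nu)$ does not solve $(P_{\nu'})$, and it is improper.

It follows that $\mathcal E=S$ and that the improper solutions are the points $x(\nu)$ with $\nu\in S$. Both $x(\cdot)$ and $F(x(\cdot))$ are continuous and injective on the compact set $\partial\Delta$. This gives the last assertion. ∎

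**Remark 1** Taking $S=\partial\Delta$ attains the dimension bound of Proposition 1. For every $S$, the optimal value of $(P_\nu)$ in the construction is within $\varepsilon M$ of $-\|\nu-\mathbf 1/m\|$, with equality on $\partial\Delta$. Since $\varepsilon$ can be arbitrarily small, approximate optimal values do not determine $\mathcal E$.

## 3 Complexity of robust strong KKT conditions

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the truth of existential sentences over the ordered field $\mathbb R$. The classes $\forall\mathbb R$ and $\forall\exists\mathbb R$ are defined by the corresponding quantifier patterns [18].

An *instance* is a disc problem with rational data, given with explicit bounds on all variables and a rational Slater point. Thus (H) can be checked from the input.

We regard a nonempty compact convex set $Y\subseteq\mathbb R^m$ as a problem whose objectives are the coordinates. Write $Y(\nu)$ for its set of minimizers with weight $\nu$, and $\mathcal E(Y)$ for its exceptional weights. For a disc problem, (A) and (B) depend only on $Y=F(C)$.

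Call a continuous convex function on a convex set *descending* if at every point it has a subgradient with all entries negative. Such a function is strictly decreasing in the entrywise order. A finite maximum of descending functions is descending.

**Lemma 2** (Effect of a descending constraint) *Let $h$ be descending on a compact convex set $Y_0$, and let $Y:=\{p\in Y_0\mid h(p)\le0\}$ be nonempty.*

(i) *The improper points of $Y$ are the improper points of $Y_0$ at which $h<0$.*

(ii) *$\mathcal E(Y)=\{\nu\in\mathcal E(Y_0)\mid h<0\text{ on }Y_0(\nu)\}$.*

*Proof* Let $p\in Y$. If $h(p)=0$ and $\xi$ is a negative subgradient at $p$, then $p$ minimizes $\langle-\xi,\cdot\rangle$ on $Y$, so $p$ is proper. If $h(p)<0$, then $Y$ and $Y_0$ coincide near $p$. By convexity, $p$ is then Pareto, or optimal for a given weight, in $Y$ exactly when it is so in $Y_0$. This proves (i) and the inclusion $\supseteq$ in (ii).

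Let $\nu\in\mathcal E(Y)$. Then $h<0$ on $Y(\nu)$, so $Y(\nu)=Y_0(\nu)\cap\{h\le0\}$. Thus $h$ takes a negative value on the convex set $Y_0(\nu)$ and has no zero there. Hence $h<0$ on $Y_0(\nu)=Y(\nu)$, and $\nu\in\mathcal E(Y_0)$. ∎

In any dimension, put $\theta(z):=\|z\|^2-3\langle\mathbf 1,z\rangle$. Let $N\ge0$ and $k\ge1$. Let $\varphi$ be descending on $[-1,1]^k$, let $\chi$ be descending on $[-1,1]^{N+k}$, and let $R$ exceed the maxima of $|\theta|+1$, $|\varphi|$ and $|\chi|$.

Define $Y_0$ as the set of $(z,v,r,t)\in[-1,1]^{N+k}\times(-\infty,R]^2$ for which some $y\in[0,1]^k$ and $\sigma\in[0,1]$ satisfy

$$v\ge y-\sigma\mathbf 1,\qquad r\ge\varphi(y)-\sigma,\qquad t\ge\theta(z)+\sigma^2.\tag{6}$$

Finally, put

$$Y:=\{(z,v,r,t)\in Y_0\mid\chi(z,v)\le r+t\},\tag{7}$$

$$O:=\{(z,y)\in[-1,1]^N\times[0,1]^k\mid\chi(z,y)<\theta(z)+\varphi(y)\}.$$

**Lemma 3** *The set $Y$ has property* (A) *if and only if $O=\emptyset$. It has property* (B) *if and only if for every $z\in[-1,1]^N$ there is $y\in[0,1]^k$ with $(z,y)\notin O$.*

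*Proof* Let $P(z,y,\sigma)\in Y_0$ be the point with equalities in (6). Every point of $Y_0$ is entrywise at least such a point.

Suppose $\sigma>0$. Let $\xi$ be a negative subgradient of $\varphi$ at $y$, and put $\lambda:=2\sigma/(1-\langle\mathbf 1,\xi\rangle)$. The linear functional with the positive coefficients $(-\nabla\theta(z),-\lambda\xi,\lambda,1)$ takes at $P(z',y',\sigma')$ the value

$$\big[\theta(z')-\langle\nabla\theta(z),z'\rangle\big]+\lambda\big[\varphi(y')-\langle\xi,y'\rangle\big]+\big[\sigma'^2-2\sigma\sigma'\big].$$

This is least at $(z,y,\sigma)$, so $P(z,y,\sigma)$ is proper in $Y_0$.

Each point $P(z,y,0)$ is Pareto in $Y_0$. Indeed, $P(z',y',\sigma')\le P(z,y,0)$ forces first $z'=z$ and $\sigma'=0$, and then $y'=y$, because $\theta$ and $\varphi$ are strictly decreasing. Raising $\sigma$ from $0$ lowers $v$ and $r$ to first order and raises $t$ only to second order. Thus a weight for which $P(z,y,0)$ is optimal vanishes on the coordinates $(v,r)$. The improper points of $Y_0$ are therefore exactly the points $P(z,y,0)$.

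Apply Lemma 2 with $h:=\chi(z,v)-r-t$. Since $h(P(z,y,0))<0$ means $(z,y)\in O$, the first assertion follows.

If $\nu\in\mathcal E(Y)$, then $\nu\in\mathcal E(Y_0)$, so $Y_0(\nu)$ contains some $P(z,y,0)$. As $\nu$ vanishes on $(v,r)$, that set contains $P(z,y',0)$ for every $y'$. Lemma 2 gives $\{z\}\times[0,1]^k\subseteq O$.

Conversely, suppose this inclusion holds, and take $\nu$ proportional to $(-\nabla\theta(z),0,0,1)$. Every point of $Y_0(\nu)$ is at least some $P(z,y,0)$. So no point of $Y_0(\nu)$ is proper, and $h<0$ there. By Lemma 2, $\nu\in\mathcal E(Y)$. ∎

**Example 1** ((B) is weaker than (A)) Take $N=0$, $k=1$, $\varphi(y)=-y$ and $\chi(y)=-2y$. Then (6)–(7) is a problem with three objectives and the single disc constraint $\sigma^2\le t$. Here $O=(0,1]$, so (B) holds and (A) fails.

To turn (6)–(7) into instances, we use lifts. A *lift* of a function $h$ on a box consists of an affine function $H$ and a compact set $Z$, given by affine inequalities and disc constraints, such that

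$$h(z)=\min\{H(z,\xi)\mid(z,\xi)\in Z\}.$$

We also require a strictly feasible point of $Z$ over every interior point of the box. We need three kinds of lifts.

**(L1)** The function $z^2$ on $[-1,1]$ has the lift $z^2\le\xi\le2$ with $H=\xi$. It uses one disc constraint.

**(L2)** Suppose $\deg\pi\le D$ and $D^2\|\pi\|_1\le1$, where $D\ge2$. By (3), $L(\theta-\pi)\ge(\theta-\pi)(\bar w)$ on $\mathcal M_{N,D}$, with equality at evaluations. This is a lift of $\theta-\pi$ on $[-1,1]^N$, of polynomial size for fixed $D$. In particular, $\theta-\pi$ is convex there. It is descending because $|\partial_i\pi|\le1/2$.

**(L3)** Let $K=\{p\ge0\mid Ap\le b\}$ be a nonempty rational polytope whose inequalities include $p\le\mathbf 1$, and let $c(z)$ be a rational affine map. Linear programming duality gives

$$\max_{p\in K}\langle c(z),p\rangle=\min\{\langle b,\xi\rangle\mid A^T\xi\ge c(z),\ \xi\ge0\}.$$

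Positive multipliers, chosen large on the rows $p\le\mathbf 1$, are strictly feasible. By Cramer's rule, an upper bound on $\xi$ of polynomial bit size preserves these points and an optimal vertex for every $z$ in the box. This gives a lift without disc constraints.

Suppose $\varphi$ has a lift of one of these kinds, up to an affine summand, and $\chi$ is a finite maximum of such functions. Replace each nonlinear function in (6)–(7) by its lift, imposing (7) once for each function in the maximum. Choose $R$, of polynomial bit size, so that $R-2$ exceeds the sum of the bounds on $|H|$ over all the lifts. The choices

$$z=0,\quad v=0,\quad y=\tfrac14\mathbf 1,\quad\sigma=\tfrac12,\quad r=t=R-1$$

extend to a rational Slater point. We obtain in polynomial time an instance with $F(C)=Y$.

**Theorem 2** (Exact complexity) *When the number of objectives is part of the input, deciding* (A) *for an instance is $\forall\mathbb R$-complete, and deciding* (B) *is $\forall\exists\mathbb R$-complete.*

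*Proof* *Step 1. Membership.* Property (B) says that for every $\nu\in\Delta$ there are $\bar x\in C$, a positive weight $\nu'$, and multipliers that verify (1) for $\nu$ and for $\nu'$. This is a $\forall\exists$ sentence of polynomial size.

For (A), a point $\bar x\in C$ is improper exactly when two systems are both infeasible. The first is (1), with $\nu\ge\mathbf 1$ among the unknowns. The second, in the unknowns $(x,a)$, is

$$x\in C,\qquad F(x)\le F(\bar x),\qquad\begin{pmatrix}\langle\mathbf 1,F(\bar x)-F(x)\rangle&1\\1&a\end{pmatrix}\succeq0.$$

Both are linear matrix inequalities whose coefficients are affine in $\bar x$. By Ramana's theorem of the alternative [17], a linear matrix inequality is infeasible if and only if an explicit semidefinite system of polynomial size is feasible. The coefficients of that system are affine in the original coefficients. Writing each positive semidefinite matrix as a Gram matrix, we express the failure of (A) by an existential sentence.

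*Step 2. Hardness of* (A). It is $\exists\mathbb R$-hard to decide whether prescribed nonzero orientations of triples can be realized by points in the plane [16, 20]. This is a system of strict quadratic inequalities $b_l(y)>0$ with integer coefficients. By translation and scaling, it is solvable if and only if it has a solution in $[0,1]^k$.

Take $N=0$, $\varphi=\theta$ and $\chi=\max_l(\theta-\varepsilon b_l)$, with $\varepsilon>0$ small enough for (L2). Then $O$ is the solution set in $[0,1]^k$. By Lemma 3, (A) holds exactly when the system has no solution.

*Step 3. Hardness of* (B). Schaefer and Štefankovič [18] proved that it is $\forall\exists\mathbb R$-hard to decide sentences

$$\forall z\in[0,1]^N\ \ \exists y\in[0,1]^k:\quad a(z,y)=0,$$

where $a$ is an integer polynomial whose degree is bounded by an absolute constant. An affine substitution changes the range of $z$ to $[-1,1]^N$.

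Take $\varphi=\theta$ and $\chi(z,y)=\theta(z)+\theta(y)-\varepsilon a(z,y)^2$, with $\varepsilon>0$ small enough for (L2). Then $O=\{a\ne0\}$. By Lemma 3, (B) holds exactly when the sentence is true. ∎

**Corollary 1** (No short conic criterion) *Suppose a polynomial-time algorithm assigns to each instance a rational SOC or semidefinite system that is feasible exactly when* (A) *holds. Then $\forall\mathbb R=\exists\mathbb R$. The same assumption for* (B) *gives $\forall\exists\mathbb R=\exists\mathbb R$.*

*Proof* Feasibility of such systems lies in $\exists\mathbb R$. Apply Theorem 2, and take complements for the first equality. ∎

## 4 Lower bounds via three objectives

The instances of Theorem 2 have many objectives and many disc constraints. For Boolean lower bounds, a constant number of each is enough.

**Theorem 3** (Two versus three objectives)

(i) *For $m=2$, properties* (A) *and* (B) *are equivalent, and deciding them for an instance lies in $\exists\mathbb R\cap\forall\mathbb R$.*

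(ii) *For $m=3$, deciding* (A) *is coNP-hard for instances with one disc constraint.*

(iii) *For $m=3$, deciding* (B) *is $\Pi_2^p$-hard for instances with four disc constraints.*

The proof uses a Klee–Minty cube [14] whose vertices all project onto a parabola. This device is known; see [8]. Put $p_0:=1/2$, and for $p\in\mathbb R^N$ define

$$s_i^+:=p_i-\tfrac12p_{i-1},\qquad s_i^-:=1-\tfrac12p_{i-1}-p_i,\qquad T_N:=\{p\mid s_i^\pm\ge0,\ i=1,\dots,N\}.$$

By induction, $2^{-i-1}\le p_i\le1-2^{-i-1}$ on $T_N$, and so $s_i^++s_i^-\ge2^{-N}$. The vertices therefore correspond to the vectors $\beta\in\{0,1\}^N$, with $s_i^+=0$ if $\beta_i=0$ and $s_i^-=0$ if $\beta_i=1$.

Put $\tau_0(a):=a/2$, $\tau_1(a):=1-a/2$ and $\tau_\beta:=\tau_{\beta_N}\circ\dots\circ\tau_{\beta_1}$. The sets $J_\beta:=\tau_\beta([0,1])$ are the $2^N$ dyadic intervals of length $2^{-N}$. The last coordinate of the vertex $\beta$ is the midpoint $c(\beta):=\tau_\beta(1/2)$ of $J_\beta$.

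Let $\Lambda(p):=4^{-N-1}+\sum_i4^{i-N}s_i^+$, which is affine in $p$. Since $s_i^+s_i^-=s_i^+-p_i^2+p_{i-1}^2/4$, telescoping gives

$$\gamma(p):=\Lambda(p)-p_N^2=\sum_i4^{i-N}s_i^+s_i^-.$$

Thus $\gamma\ge0$ on $T_N$, with equality exactly at the vertices. For a nonempty rational polytope $K\subseteq T_N$, put

$$h_K(z):=\max_{p\in K}\{2p_Nz-\Lambda(p)\}=z^2-\min_{p\in K}\{(z-p_N)^2+\gamma(p)\}.$$

This function has a lift (L3), and $h_K(z)-3z$ is descending. Moreover,

$$h_K(z)\le z^2,\ \text{ with equality iff }z=c(\beta)\text{ for a vertex }\beta\text{ of }T_N\text{ that lies in }K.\tag{8}$$

*Proof of Theorem 3* (i) The set $\partial\Delta$ consists of the two unit vectors. For each of them, all Pareto solutions that solve $(P_\nu)$ have the same value $F(x)$. Hence (B) implies (A). By (1), property (B) is now an existential statement, while (A) lies in $\forall\mathbb R$ by Theorem 2.

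(ii) It is coNP-hard to decide whether a formula in disjunctive normal form is a tautology. We may assume that each term is consistent. The assignments that satisfy term $l$ are then the vertices of a face $K_l$ of $T_N$.

Apply Lemma 3 with no variable $z$, with $k=1$, and with

$$\varphi(y):=h_{T_N}(y)-3y,\qquad\chi(y):=\max_lh_{K_l}(y)-3y.$$

The instance has three objectives, and its only disc constraint comes from $\sigma^2$.

If the formula is a tautology, every vertex lies in some $K_l$. Then $\chi=\varphi$ and $O=\emptyset$. If $\beta$ falsifies the formula, then $c(\beta)\in O$ by (8). Thus (A) holds exactly for tautologies.

(iii) We reduce from the $\Pi_2^p$-complete problem [21] of deciding

$$\forall\beta\in\{0,1\}^N\ \ \exists\beta'\in\{0,1\}^k:\quad\Phi(\beta',\beta),\tag{9}$$

where $\Phi$ is in conjunctive normal form. By adding unused variables, we assume that $N,k\ge2$ and that $\beta_1,\beta'_{k-1},\beta'_k$ do not occur in $\Phi$.

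*Step 1. A function with one flat piece for each $\beta$.* On $[0,1]^2$, define the convex function

$$\Psi(z,\sigma):=\sigma^2-5z+\max_{p\in T_N}\{4p_Nz-(1-\sigma)\Lambda(p)-(1+\sigma)p_N^2\},$$

and put $\psi(z):=\Psi(z,0)$.

Let $c_1<\dots<c_{2^N}$ be the numbers $c(\beta)$. The image of $T_N$ under $(p_N,\Lambda)$ is the convex hull of the points $(c_j,c_j^2)$. Hence the minimum of $\gamma$ over $\{p\in T_N\mid p_N=c\}$ is

$$\Gamma(c):=(c-c_j)(c_{j+1}-c)\qquad(c_j\le c\le c_{j+1}),$$

and

$$\Psi(z,\sigma)=\sigma^2-5z+\max_{c_1\le c\le c_{2^N}}\{4cz-2c^2-(1-\sigma)\Gamma(c)\}\ \ge\ \psi(z)+\sigma^2.\tag{10}$$

Since $c^2+\Gamma(c)$ is convex, the expression in braces is strictly concave in $c$. It has a unique maximizer $\hat c(z,\sigma)$, and Danskin's theorem gives

$$\partial_z\Psi=4\hat c-5<0,\qquad\partial_\sigma\Psi=2\sigma+\Gamma(\hat c).\tag{11}$$

Put $I_j:=\{z\in[0,1]\mid\hat c(z,0)=c_j\}$. The one-sided slopes of $\Gamma$ at $c_j$ are $\pm2^{-N}$. Thus, for $1<j<2^N$, the set $I_j$ is the closed middle half of the dyadic interval with midpoint $c_j$. Also $0\in I_1$ and $1\in I_{2^N}$. By (11), $\partial_\sigma\Psi$ vanishes exactly when $\sigma=0$ and $z\in\bigcup_jI_j$.

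*Step 2. The uncut problem.* For large $R$, let $Y_0$ consist of the points $(z,r,t)\in[0,1]\times(-\infty,R]^2$ such that

$$r\ge\theta(z)-\sigma,\qquad t\ge\Psi(z,\sigma)\qquad\text{for some }\sigma\in[0,1].$$

Write $P(z,\sigma)$ for the point with equalities. Every point of $Y_0$ is at least such a point.

Suppose $\mu:=\partial_\sigma\Psi(z,\sigma)>0$. The vector $(-\partial_z\Psi(z,\sigma)-\mu\theta'(z),\ \mu,\ 1)$ is positive. Its inner product with $P(\cdot,\cdot)$ is convex and has zero gradient at $(z,\sigma)$. So $P(z,\sigma)$ is proper in $Y_0$.

Suppose $\mu=0$. Then $\sigma=0$, and raising $\sigma$ lowers $r$ by $\sigma$ while changing $t$ by $o(\sigma)$. Every weight for which $P(z,0)$ is optimal therefore has $\nu_2=0$, and $P(z,0)$ is not proper.

*Step 3. The cut.* Label the coordinates of $T_{k+N}$ by the bits of $(\beta',\beta)$. Assign the slack $s_i^+$ to the $i$th variable and $s_i^-$ to its negation. Let $K\subseteq T_{k+N}$ be defined by requiring that the slacks of the literals in each clause sum to at least $2^{-k-N}$. A vertex of $T_{k+N}$ lies in $K$ exactly when it satisfies $\Phi$.

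Omitting $h_K$ if $K$ is empty, put

$$\chi(z):=\max\{h_K(z),\,0,\,2z-1\}-3z,\qquad h:=\psi(z)+\chi(z)-r-t,\qquad Y:=Y_0\cap\{h\le0\}.$$

The function $h$ is descending. By (8), $h(P(z,0))=\chi(z)-\theta(z)\le0$, with equality exactly on

$$G:=\{0,1\}\cup\{\tau_\beta(c(\beta'))\mid\Phi(\beta',\beta)\text{ is true}\}.$$

We claim that $Y$ has property (B) if and only if every $I_j$ meets $G$.

Let $\nu\in\mathcal E(Y)$. By Lemma 2 and Step 2, $Y_0(\nu)$ contains some $P(z,0)$ with $z\in I_j$, we have $\nu_2=0$, and $h<0$ on $Y_0(\nu)$. In particular $0<z<1$, so $\nu_1+\nu_3\psi'(z)=0$. As $\psi'$ is constant on $I_j$, every $P(z',0)$ with $z'\in I_j$ lies in $Y_0(\nu)$. Hence $I_j\cap G=\emptyset$.

Conversely, let $I_j\cap G=\emptyset$, and take $\nu$ proportional to $(5-4c_j,0,1)$. By (10) and (11), every point of $Y_0(\nu)$ is at least some $P(z,0)$ with $z\in I_j$. So no point of $Y_0(\nu)$ is proper, and $h<0$ there. Lemma 2 gives $\nu\in\mathcal E(Y)$, which proves the claim.

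*Step 4. Equivalence with* (9). Suppose (9) holds. For each $\beta$, the two unused bits of a satisfying $\beta'$ can be set so that $c(\beta')\in[1/4,3/4]$. Then $G$ meets the middle half of $J_\beta$. As $0,1\in G$, every $I_j$ meets $G$.

Suppose some $\beta$ has no satisfying $\beta'$. Flipping the unused bit $\beta_1$ replaces $J_\beta$ by an adjacent interval. Since $N\ge2$, we may assume that $J_\beta$ is neither the first nor the last interval. Then $G$ misses $J_\beta$, and hence misses the corresponding $I_j$.

*Step 5. The instance.* We have $-(1+\sigma)p_N^2=\min_{|w|\le2}\{w^2/(1+\sigma)-2wp_N\}$. The minimax theorem gives

$$\Psi(z,\sigma)=\sigma^2-5z+\min_{|w|\le2}\Big\{\frac{w^2}{1+\sigma}+\max_{p\in T_N}\big[(4z-2w)p_N-(1-\sigma)\Lambda(p)\big]\Big\}.$$

The inner maximum has a lift (L3), and $\sigma^2$ has a lift (L1). The quotient is lifted by $w^2\le(1+\sigma)\xi$ and $\xi\le5$. Thus $\Psi$ has a lift with two disc constraints, and $\psi$ has a lift with one. The function $\theta(z)$ needs one more, and $\chi$ needs none.

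For sufficiently large $R$ of polynomial bit size, the choices $z=\sigma=1/2$ and $r=t=R-1$ extend to a rational Slater point. We obtain in polynomial time an instance with three objectives, four disc constraints and $F(C)=Y$. ∎

**Remark 2** By part (i), neither (ii) nor (iii) can hold with two objectives unless $\mathrm{coNP}\subseteq\exists\mathbb R$. Without any disc constraint, (A) always holds by [11].

## 5 Conclusions

We have determined the possible sets of weights at which no minimizer satisfies the robust strong KKT condition of [22]. Under compactness and the Slater condition, they are all the semialgebraic subsets of $\partial\Delta$, already for linear data with disc uncertainty. For these linear problems we have also found the exact complexity of deciding whether positive weights suffice, and shown that hardness appears with three objectives.

These results concern guarantees for a whole problem. They leave room for useful sufficient conditions, and they make no claim about generic data. The number of disc constraints in Theorem 1 depends on $S$, and Theorem 3 proves hardness but not completeness for three objectives. We leave open the least number of ellipsoids needed to realize a given set of exceptional weights.

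## References

1. Ahmadi, A.A., Zhang, J.: On the complexity of testing attainment of the optimal value in nonlinear optimization. *Math. Program.* **184**, 221–241 (2020)
2. Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: *Contributions to the Theory of Games II*, pp. 87–91. Princeton University Press, Princeton (1953)
3. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: *Robust Optimization*. Princeton University Press, Princeton (2009)
4. Bochnak, J., Coste, M., Roy, M.-F.: *Real Algebraic Geometry*. Springer, Berlin (1998)
5. Burachik, R.S., Rizvi, M.M.: On weak and strong Kuhn–Tucker conditions for smooth multiobjective optimization. *J. Optim. Theory Appl.* **155**, 477–491 (2012)
6. Choo, E.U.: Proper efficiency and the linear fractional vector maximum problem. *Oper. Res.* **32**, 216–220 (1984)
7. Chuong, T.D., Jeyakumar, V., Li, G.: A new bounded degree hierarchy with SOCP relaxations for global polynomial optimization and conic convex semi-algebraic programs. *J. Global Optim.* **75**, 885–919 (2019)
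8. Gärtner, B., Helbling, C., Ota, Y., Takahashi, T.: Large shadows from sparse inequalities. arXiv:1308.2495 (2013)
9. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.* **22**, 618–630 (1968)
10. Goberna, M.A., Jeyakumar, V., Li, G., Vicente-Pérez, J.: Robust solutions to multi-objective linear programs with uncertain data. *Eur. J. Oper. Res.* **242**, 730–743 (2015)
11. Isermann, H.: Proper efficiency and the linear vector maximum problem. *Oper. Res.* **22**, 189–191 (1974)
12. Jiang, Y., Hong, Z., Yang, C.: Optimality and exact moment-SDP formulations for robust two-stage convex polynomial multiobjective optimization. arXiv:2610.39383 (2026)
13. Jiao, L., Lee, J.H., Pham, T.-S.: Pareto optimality under nondegeneracy at infinity. arXiv:2610.24983 (2026)
14. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: *Inequalities III*, pp. 159–175. Academic Press, New York (1972)
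15. Maeda, T.: Constraint qualifications in multiobjective optimization problems: differentiable case. *J. Optim. Theory Appl.* **80**, 483–500 (1994)
16. Mnëv, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics, vol. 1346, pp. 527–543. Springer, Berlin (1988)
17. Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications. *Math. Program.* **77**, 129–162 (1997)
18. Schaefer, M., Štefankovič, D.: Beyond the existential theory of the reals. *Theory Comput. Syst.* **68**, 195–226 (2024)
19. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025)
20. Shor, P.W.: Stretchability of pseudolines is NP-hard. In: *Applied Geometry and Discrete Mathematics*, DIMACS Series, vol. 4, pp. 531–554. American Mathematical Society, Providence (1991)
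21. Stockmeyer, L.J.: The polynomial-time hierarchy. *Theoret. Comput. Sci.* **3**, 1–22 (1976)
22. Tinh, C.T., Chuong, T.D.: Robust second order cone conditions and duality for multiobjective problems under uncertainty data. *J. Global Optim.* (2024)
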